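\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Val}{\mathcal{R}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Spectral Equipartition for Deep Residual Chains under Weight Decay}
\author{Claude}
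\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual chain factors an end-to-end map $\Phi\in\GL(d)$ into $L$ layers $\Id+A_k$, and weight decay charges it $\sum_k\|A_k\|_F^2$. The Geometric and Spectral Alignment theory of Liu et al.\ derives slow variation of one spectral coordinate from an assumed local budget. This paper proves that weight decay produces that budget and determines the whole singular spectrum of every layer. In a least-norm chain, the $i$-th singular value of any $n$ consecutive layers equals $\sigma_i(\Phi)^{n/L}$ up to a factor $C^{n/L}$, where $C$ is independent of width, depth, and $\Phi$. The law has a sharp range of validity. For $\det\Phi>0$ and $\|\Phi\|\le2^L$, it holds when $\log\|\Phi^{-1}\|\le\sqrt L-O(1)$, and beyond $\sqrt L+O(1)$ every minimizer develops a spectral shock. For local minimizers with orientation-preserving layers it holds when $\|\Phi^{-1}\|\le cL$, and this order is also optimal. The proof identifies the residual form of balancedness as a refactorization of a quadratic matrix polynomial, in which shocks appear as Blaschke factors with an exactly computable energy. Consequences include near-optimal operator norms for all layers and an adjacent drift of order $L^{-2}$ for the fitted power-law exponents of the weights, with no power-law hypothesis.
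\end{abstract}

\tableofcontents

\section{Introduction}

A residual network updates its state by $x_{k+1}=x_k+f_k(x_k)$ \cite{he}. With $A_k=Df_k(x_k)$, perturbations travel from depth $m$ to depth $n$ through
\[
J_{n:m}=J_{n-1}\cdots J_m,\qquad J_k=\Id+A_k,\qquad \Phi:=J_{L:0}.
\]
Liu et al.\ \cite{gsa1} observed that fitted spectral exponents of trained layers change slowly with depth. Their explanation is a transport budget. If each interface uses only a share $M^{2/L}$ of a global bound $M$, and two further error terms vanish, then the exponent moves by $O((\log M)/L)$ per layer. The local budget is a hypothesis of that theorem, and the sequel \cite{gsa2} points out that a bound on $\Phi$ does not imply it. Indeed, inserting $g^{-1}g$ between two layers changes their spectra and leaves $\Phi$ fixed. Some principle must select the factorization. We ask whether weight decay selects one that divides the spectrum of $\Phi$ evenly among the layers.

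Without skip connections the answer is known. Minimizers of $\sum_k\|J_k\|_F^2$ with a given product are strictly balanced, so $\sigma_i(J_k)=\sigma_i(\Phi)^{1/L}$ \cite{arora,lindsey}. In that problem rotations between layers are free. The residual penalty $\sum_k\|A_k\|_F^2$ charges for rotation, which does not commute with stretching, and balancedness is lost. A comparison of total costs cannot replace it. The least cost can be of order $d/L$, which for $d\gg L$ would pay for many layers that annihilate a direction.

The main implication proved here is
\[
\begin{gathered}
\text{least residual norm},\qquad \det\Phi>0,\qquad \|\Phi\|\le2^L,\qquad \|\Phi^{-1}\|\le c\,e^{\sqrt L}\\
\Longrightarrow\qquad
\Bigl|\log\sigma_i(J_{n:m})-\frac{n-m}{L}\log\sigma_i(\Phi)\Bigr|\le C\,\frac{n-m}{L}
\quad\text{for all }i\text{ and }m<n.
\end{gathered}
\]
We call this \emph{spectral equipartition} (Theorem~\ref{thm:main}). The error depends neither on the width nor on the conditioning of $\Phi$. The scale $e^{\sqrt L}$ marks a transition for every $\Phi$: once $\|\Phi^{-1}\|$ passes it by a constant factor, it becomes cheaper to contract a direction in a single layer (Theorem~\ref{thm:converse}). Local minimizers obey the same law up to the scale $\|\Phi^{-1}\|\asymp L$.

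The proof has three steps. First, the stationarity equations say that the shifted chain $J_k-\half\Id+\mathrm it\Id$ is strictly balanced for every real $t$. This is a refactorization of the kind introduced by Moser and Veselov \cite{moser}. Second, the second variation limits the rotation per layer to $O(1/L)$, and a discrete version of the frequency argument of Agmon and Nirenberg \cite{agmon} gives equipartition in the absence of shocks. Third, shocks are Blaschke--Potapov factors \cite{potapov}. Removing $r$ of them saves about $r$ in cost and changes $\Phi$ by a matrix of rank at most $r$. We repair this change at a price proportional to $r$, so the width never enters.

The theorems concern chains in $\GL(d)$, as in \cite{gsa1}. They apply to linear residual segments trained with weight decay under any loss, and to the Jacobian chains of sufficiently expressive nonlinear networks trained with a Jacobian penalty (Section~\ref{sec:consequences}). They do not cover weight decay on the parameters of nonlinear blocks.

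\subsection{Notation and standing conventions}

Throughout, $d\ge3$. The letters $C,c$ denote positive absolute constants that may change from line to line. \emph{Every statement assumes $L\ge L_0$, where $L_0$ is an absolute constant.} The constants have not been optimized, and those given by the proofs are large.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm on $\CC^d$, and $\sigma_1\ge\dots\ge\sigma_d$ for singular values. For real matrices, $\langle X,Y\rangle=\tr(X^\top Y)$ and $[X,Y]=XY-YX$. A scalar added to a matrix means that multiple of $\Id$. Set
\[
M:=\max\{\|\Phi\|,\|\Phi^{-1}\|\},\qquad
\tau(\Phi):=\max_i\bigl|\sigma_i(\Phi)^{1/L}-1\bigr|\le M^{1/L}-1 .
\]
If $t=\max_k\|A_k\|$, then $(1-t)_+^L\le\sigma_i(\Phi)\le(1+t)^L$. Hence every chain with product $\Phi$ has $\max_k\|A_k\|\ge\tau(\Phi)$.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
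\begin{tabularx}{\textwidth}{llX}
\toprule
\textbf{Object} & \textbf{Definition} & \textbf{Meaning in a network}\\
\midrule
Residual energy & $\En(J)=\sum_k\|A_k\|_F^2$ & The weight-decay penalty.\\
Shifted layer & $B_k=J_k-\half$ & Its singular values are constant in depth at critical points.\\
Rotation & $\Omega=\half(A_k-A_k^\top)$ & Turning per layer, also constant at critical points.\\
Shock & Eigenvalue $\rho$ of $J_k$, $\re\rho<\half$ & A direction crushed or reversed in one step.\\
\bottomrule
\end{tabularx}
\caption{The objects used in the proof.}
\end{table}

\section{Variational setup: gauge orbits, shifted balancedness, and rotation}

\subsection{Critical, stable, and minimal chains}

\begin{definition}[Three levels of optimality]
A \emph{chain} is a tuple $J=(J_0,\dots,J_{L-1})\in\GL(d)^L$. A gauge $g=(g_0,\dots,g_L)$, with $g_k\in\GL(d)$ and $g_0=g_L=\Id$, acts by $(g\cdot J)_k=g_{k+1}J_kg_k^{-1}$. The orbit of $J$ consists of all chains with product $\Phi$. The chain is
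\begin{itemize}[nosep]
\item \emph{critical} if $g\mapsto\En(g\cdot J)$ has zero differential at the identity;
\item \emph{stable} if, in addition, the Hessian there is positive semidefinite;
\item \emph{minimal} if $\En(J)$ equals the least energy $\Val(\Phi)$ on the orbit.
\end{itemize}
\end{definition}

Minimal chains exist by coercivity, and they are stable. The reversed chain $(J_{L-1}^\top,\dots,J_0^\top)$ has product $\Phi^\top$ and inherits each of the three properties.

\subsection{First variation and refactorization}

\begin{proposition}[Shifted balancedness]\label{prop:balance}
Put $B_k=J_k-\half$. A chain is critical if and only if $J_{k+1}^\top A_{k+1}=A_kJ_k^\top$ for $0\le k\le L-2$. Equivalently,
\begin{equation}\label{eq:balance}
B_{k+1}^\top B_{k+1}=B_kB_k^\top,\qquad B_{k+1}-B_{k+1}^\top=B_k-B_k^\top .
\end{equation}
\end{proposition}

\begin{proof}
The derivative of $\En$ along $g_{k+1}=\Id+\varepsilon X$ is $2\langle A_kJ_k^\top-J_{k+1}^\top A_{k+1},X\rangle$. Moreover,
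\[
A_kJ_k^\top=B_kB_k^\top+\half(B_k-B_k^\top)-\tfrac14,\qquad
J_k^\top A_k=B_k^\top B_k+\half(B_k-B_k^\top)-\tfrac14 .
\]
Separating symmetric and skew parts gives \eqref{eq:balance}.
\end{proof}

For a critical chain we write
\[
B_k=T_k+\Omega,\qquad S_k=T_k+\half,\qquad \omega=\|\Omega\|,
\]
with $T_k$ symmetric and $\Omega$ skew. The $B_k$ have common singular values $\beta_1\ge\dots\ge\beta_d$. Define $P_0,\dots,P_L$ consistently by
\begin{equation}\label{eq:P}
P_k=B_k^\top B_k=T_k^2+[T_k,\Omega]-\Omega^2,\qquad
P_{k+1}=B_kB_k^\top=T_k^2-[T_k,\Omega]-\Omega^2 .
\end{equation}

\begin{lemma}[Refactorization]\label{lem:lax}
For a critical chain and $z\in\CC$, set
\[
N_k(z)=P_k-2z\Omega-z^2,\qquad F(z)=(B_{L-1}+z)\cdots(B_0+z).
\]
Then $F(\half)=\Phi$ and
\begin{equation}\label{eq:lax}
N_L(z)F(z)=F(z)N_0(z),\qquad F(-z)^\top F(z)=N_0(z)^L .
\end{equation}
For imaginary $z$, the matrix $N_0(z)$ is Hermitian positive semidefinite and $F(z)^*F(z)=N_0(z)^L$.
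\end{lemma}

\begin{proof}
Expansion gives $N_k(z)=(B_k^\top-z)(B_k+z)$ and $N_{k+1}(z)=(B_k+z)(B_k^\top-z)$. Thus $N_{k+1}(z)(B_k+z)=(B_k+z)N_k(z)$, and both identities follow by induction on the number of factors. For imaginary $z$, we have $B_k^\top-z=(B_k+z)^*$.
\end{proof}

\subsection{Second variation and the rotation bound}

\begin{lemma}[Consequences of stability]\label{lem:second}
Let $J$ be stable and put $b=\beta_1+\half$.
\begin{enumerate}[label=(V\arabic*)]
\item \textbf{Rotation bound.} $\omega\le2b\tan(\pi/L)\le7b/L$.
\item \textbf{No strong reversal.} If $\det J_k>0$, then $S_k\succeq-\omega-2b/(L-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $g_k=e^{\varepsilon X_k}$ with $X_k$ skew and $X_0=X_L=0$. Put $Z_k=X_{k+1}-X_k$. Up to a constant, $\En(g\cdot J)=-2\sum_k\tr(g_k^\top g_{k+1}J_k)$, and
\[
g_k^\top g_{k+1}=\Id+\varepsilon Z_k+\tfrac{\varepsilon^2}{2}\bigl(Z_k^2-[X_k,X_{k+1}]\bigr)+O(\varepsilon^3).
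\]
Stability therefore gives
\begin{equation}\label{eq:second}
\sum_k\tr(Z_k^\top S_kZ_k)+\sum_k\tr([X_k,X_{k+1}]\Omega)\ge0 .
\end{equation}
Note also that $S_k\preceq b$.

For (V1), choose orthonormal $e_1,e_2,e_3$ with $\Omega e_1=\omega e_2$ and $\Omega e_2=-\omega e_1$. Let
\[
X_k=v_ke_3^\top-e_3v_k^\top,\qquad
v_k=\bigl(\cos\tfrac{2\pi k}{L}-1\bigr)e_1+\sin\tfrac{2\pi k}{L}\,e_2 .
\]
Then $\|Z_k\|_F^2=8\sin^2(\pi/L)$ and $[X_k,X_{k+1}]=v_{k+1}v_k^\top-v_kv_{k+1}^\top$. The second sum in \eqref{eq:second} equals $-2\omega\sum_k\det(v_k,v_{k+1})=-2\omega L\sin(2\pi/L)$, by the area formula for a regular polygon. Hence $2\omega\sin(2\pi/L)\le8b\sin^2(\pi/L)$.

For (V2), let $\mu\le\mu'$ be the two lowest eigenvalues of $S_k$, with orthonormal eigenvectors $e,e'$. Take $X_j=t_j(ee'^\top-e'e^\top)$, where $t_0=0$, $t_{k+1}-t_k=1$, and all other increments equal $-1/(L-1)$. The commutators vanish, so \eqref{eq:second} gives $\mu+\mu'\ge-2b/(L-1)$. If (V2) failed, then $\mu<-\omega$ and $\mu'>\omega$. The matrix $S_k+t\Omega$ would be invertible for $0\le t\le1$, so $\det J_k$ would have the sign of $\det S_k<0$.
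\end{proof}

\section{Regular chains: Rayleigh transport and the polar frame}

\subsection{Almost monotonicity of the Rayleigh quotient}

A perturbation of size $\varepsilon$ can lower the Rayleigh quotient in a power iteration only by $O(\varepsilon^2)$. This is why the error in the main theorem does not depend on the spread of the spectrum.

\begin{lemma}[Perturbed power iteration]\label{lem:ray}
Let $K\ge1$, $L\ge66K^2$, $n\le L$, and $b>0$. Let $H\succeq-b/4$ be symmetric and let $\|E_j\|\le Kb/L$. Let $x_0\in\CC^d$ be a unit vector with $\langle Hx_0,x_0\rangle\ge b$, and let $x_{j+1}$ be the normalization of $(H+E_j)x_j$. Then
\begin{equation}\label{eq:growth}
|(H+E_{n-1})\cdots(H+E_0)x_0|\ge b^ne^{-66K^2n/L}.
\end{equation}
If $b=\|H\|$, then also
\begin{equation}\label{eq:variance}
\sum_{j<n}|(H+E_j)x_j-bx_j|^2\le CK^4b^2/L .
\end{equation}
\end{lemma}

\begin{proof}
Scale so that $b=1$. Put $\varepsilon=K/L$ and $q_j=\langle Hx_j,x_j\rangle$. Suppose $q=q_j\ge\half$, and write $y=(H+E_j)x_j=qx_j+\zeta_j$. Then $(H-q)x_j=\zeta_j-E_jx_j$, and this vector is orthogonal to $x_j$. Hence
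\begin{align*}
\langle(H-q)y,y\rangle
&=2q\re\langle\zeta_j-E_jx_j,\zeta_j\rangle+\langle(H-q)\zeta_j,\zeta_j\rangle\\
&\ge(q-\tfrac14)|\zeta_j|^2-2q\varepsilon|\zeta_j|
\ \ge\ \tfrac q4|\zeta_j|^2-4q\varepsilon^2 .
\end{align*}
Since $|y|\ge q-\varepsilon\ge q/2$, we obtain
\begin{equation}\label{eq:step}
q_{j+1}-q_j\ge\frac{|\zeta_j|^2}{8|y|^2}-32\varepsilon^2 .
\end{equation}
By induction, $q_j\ge1-32K^2/L\ge\half$ for $j\le n$. Each step thus multiplies the norm by at least $1-33K^2/L\ge e^{-66K^2/L}$, which proves \eqref{eq:growth}.

If $\|H\|=1$, then $q_j\le1=q_0$ and $|y|\le2$. Summing \eqref{eq:step} gives $\sum_j|\zeta_j|^2\le CK^2/L$. Together with $|q_j-1|\le32K^2/L$, this proves \eqref{eq:variance}.
\end{proof}

\begin{definition}[Bounded and regular chains]
A critical chain with $\omega\le120/L$ is \emph{bounded} if $\beta_1\le16$. It is \emph{regular} if $\frac14\le\beta_d\le\beta_1\le17$ and every $T_k$ is positive definite. Both notions are invariant under reversal.
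\end{definition}

\begin{lemma}[A priori bound]\label{lem:apriori}
A stable chain has $\beta_1\le2+2\|\Phi\|^{1/L}$. In particular, it is bounded whenever $\|\Phi\|\le7^L$.
\end{lemma}

\begin{proof}
We may assume $\beta_1\ge2$. Apply \eqref{eq:growth} to a top eigenvector of $H=P_0-\frac14$, with $b=\beta_1^2-\frac14\ge\beta_1+\half$ and $E_j=-\Omega$. By (V1) we may take $K=7$. Since $H-\Omega=N_0(\half)$, identity \eqref{eq:lax} gives
\[
c\,(\beta_1^2-\tfrac14)^L\le\|N_0(\half)^L\|\le\|F(-\half)\|\,\|\Phi\|\le(\beta_1+\half)^L\|\Phi\| .
\]
Thus $\beta_1-\half\le2\|\Phi\|^{1/L}$. The last assertion follows from (V1).
\end{proof}

\subsection{Spectral estimates in the polar frame}

We use the following standard bound. If $G,G'\succeq\kappa>0$ are symmetric, then
\begin{equation}\label{eq:sylv}
\|X\|\le\|GX+XG'\|/(2\kappa),
\end{equation}
because $X=\int_0^\infty e^{-tG}(GX+XG')e^{-tG'}\,dt$. In a regular chain, $T_k\succeq\frac14-\omega\succeq\frac15$.

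\begin{lemma}[Polar frame]\label{lem:frame}
Let $J$ be regular and put $D=P_0^{1/2}+\half$. There are orthogonal matrices $O_0=\Id,O_1,\dots,O_L$ such that
\[
P_k=O_kP_0O_k^\top,\qquad O_{k+1}^\top J_kO_k=D+E_k,\qquad (D+E_k)^{-1}=D^{-1}+\widetilde E_k,
\]
where $\|E_k\|$, $\|\widetilde E_k\|$, and $\|O_{k+1}-O_k\|$ are at most $C/L$.
\end{lemma}

\begin{proof}
Write $B_k=U_kR_k$ with $U_k$ orthogonal and $R_k=P_k^{1/2}$. By \eqref{eq:P},
\[
R_k(R_k-T_k)+(R_k-T_k)T_k=[T_k,\Omega]-\Omega^2 .
\]
So $\|R_k-T_k\|\le C/L$ by \eqref{eq:sylv}, and $U_k-\Id=(B_k-R_k)R_k^{-1}$ has norm at most $C/L$. Set $O_{k+1}=U_kO_k$. Since $P_{k+1}=U_kP_kU_k^\top$, the first identity holds. Moreover,
\[
O_{k+1}^\top J_kO_k=O_k^\top(R_k+\half U_k^\top)O_k=D+\half O_k^\top(U_k^\top-\Id)O_k .
\]
The bound on $\widetilde E_k$ follows from $D\succeq\frac34$.
\end{proof}

For a critical chain and a unit vector $u\in\CC^d$, define
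\[
s(u):=\half+\langle P_Lu,u\rangle^{1/2}.
\]

\begin{theorem}[Spectra of regular chains]\label{thm:regular}
A regular chain satisfies the following, for all $i$, $k$, and $m<n$.
\begin{enumerate}[label=(R\arabic*)]
\item \textbf{Products.} $\bigl|\log\sigma_i(J_{n:m})-(n-m)\log(\beta_i+\half)\bigr|\le C(n-m)/L$.
\item \textbf{Preimages.} $|\Phi^{-1}u|\ge c\,s(u)^{-L}$ for every unit $u\in\CC^d$.
\item \textbf{Size.} $\|A_k\|\le\tau(\Phi)+C/L$.
\item \textbf{Drift.} With $\gamma_k=C\|A_k\|/L$,
\[
\|A_{k+1}-A_k\|\le\gamma_k,\qquad e^{-\gamma_k}\sigma_i(A_k)\le\sigma_i(A_{k+1})\le e^{\gamma_k}\sigma_i(A_k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The eigenvalues $\beta_i+\half$ of $D$ lie in $[\frac34,18]$. Lemma~\ref{lem:ray} therefore applies to $D$ and $D^{-1}$ below with an absolute constant $K$.

(R1) Up to orthogonal factors, $J_{n:m}$ is $(D+E_{n-1})\cdots(D+E_m)$. Apply \eqref{eq:growth} with $H=D$ and $b=\beta_i+\half$ to every unit vector in the span of the first $i$ eigenvectors. The min--max principle gives the lower bound on $\sigma_i(J_{n:m})$. Next apply \eqref{eq:growth} to the inverse product, with $H=D^{-1}$ and $b=(\beta_i+\half)^{-1}$, on the span of the last $d-i+1$ eigenvectors of $D$. This bounds $\sigma_{d-i+1}(J_{n:m}^{-1})=1/\sigma_i(J_{n:m})$ from below.

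(R2) For $x=O_L^\top u$, the Cauchy--Schwarz inequality gives $\langle Dx,x\rangle\le s(u)$ and $\langle D^{-1}x,x\rangle\ge1/s(u)$. Apply \eqref{eq:growth} to $\Phi^{-1}u=(D^{-1}+\widetilde E_0)\cdots(D^{-1}+\widetilde E_{L-1})x$.

(R3) Lemma~\ref{lem:frame} gives $\|A_k\|\le\|D-\Id\|+C/L$. By (R1), $|\beta_i+\half-\sigma_i(\Phi)^{1/L}|\le C/L$.

(R4) Put $\Delta=A_{k+1}-A_k=T_{k+1}-T_k$. Equating the two expressions for $P_{k+1}$ in \eqref{eq:P} gives
\begin{equation}\label{eq:delta}
T_{k+1}\Delta+\Delta T_k=2[\Omega,A_k]+[\Omega,\Delta].
\end{equation}
By \eqref{eq:sylv}, $\frac25\|\Delta\|\le4\omega\|A_k\|+2\omega\|\Delta\|$, which proves the first bound. Since $A_k$ commutes with $J_k$, criticality reads
\[
A_{k+1}=G_1A_kG_2,\qquad G_1=J_{k+1}^{-\top}J_k,\qquad G_2=J_k^{-1}J_k^\top .
\]
We have $J_{k+1}^\top J_{k+1}-J_kJ_k^\top=\Delta$ and $J_k^\top J_k-J_kJ_k^\top=2[A_k,\Omega]$. Therefore
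\[
G_1G_1^\top=\Id-J_{k+1}^{-\top}\Delta J_{k+1}^{-1},\qquad
G_2G_2^\top=\Id+2J_k^{-1}[A_k,\Omega]J_k^{-\top}.
\]
All $\|J_j^{-1}\|$ are at most $2$. So the singular values of $G_1$ and $G_2$ lie within $C\|A_k\|/L$ of $1$, and the second bound follows.
\end{proof}

\section{Spectral shocks: companion chains, inner factors, and repair cost}

It remains to decide which optimal chains are regular. We compare an arbitrary bounded chain with a regular one built from the same initial data.

\subsection{The regular companion}

\begin{lemma}[Existence of regular chains]\label{lem:exist}
Let $P$ be symmetric with $\frac1{16}\preceq P\preceq257$, and let $\Omega$ be skew with $\omega\le120/L$. There is $T\succ0$ with $(T+\Omega)^\top(T+\Omega)=P$. Any such $B_0=T+\Omega$ extends to a regular chain.
\end{lemma}

\begin{proof}
Since $34\omega+\omega^2<\frac1{16}$, the map $T\mapsto(P+\Omega^2-[T,\Omega])^{1/2}$ sends $\{0\preceq T\preceq17\}$ continuously into its positive definite part. Brouwer's theorem gives a fixed point, which solves the equation by \eqref{eq:P}. The matrix $B_0B_0^\top$ has the same eigenvalues as $P$, so the construction can be iterated. The resulting $J_k$ have positive definite symmetric part and satisfy \eqref{eq:balance}.
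\end{proof}

Let $J$ be bounded, and let $\delta\in\{0,\frac14\}$ satisfy $P_0+\delta^2\succeq\frac1{16}$. A \emph{$\delta$-companion} of $J$ is a regular chain $J'$ with $P_0'=P_0+\delta^2$ and $\Omega'=\Omega$. Set
\[
\Theta(z)=F(z)F'(z)^{-1},\qquad\text{so that}\qquad\Phi=\Theta(\half)\Phi'.
\]
Here and below, a prime on a chain quantity refers to the companion.

\begin{proposition}[Domination by the companion]\label{prop:dom}
Let $J$ be bounded.
\begin{enumerate}[label=(D\arabic*)]
\item \textbf{Contraction.} The function $\Theta$ is analytic and satisfies $\|\Theta(z)\|\le1$ on $\re z\ge0$. If $\delta=0$, it is unitary on the imaginary axis.
\item \textbf{Gap.} If $\|\Phi^{-1}\|\le e^{L/10}$, then $\beta_d\ge\frac14$, and $|\Phi^{-1}u|\ge c\,s(u)^{-L}$ for every unit $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(D1) For $\re z\ge0$, each $B_k'+z$ has positive definite Hermitian part, so $F'(z)$ is invertible. Also $\Theta(z)\to\Id$ as $z\to\infty$. On the imaginary axis, Lemma~\ref{lem:lax} gives
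\[
F^*F=N_0^L\preceq(N_0+\delta^2)^L=F'^*F',
\]
with equality if $\delta=0$. Now apply the maximum principle.

(D2) Suppose $\beta_d<\frac14$ and take $\delta=\frac14$. By (D1) and (R1),
\[
\sigma_d(\Phi)\le\sigma_d(\Phi')\le C\bigl(\half+8^{-1/2}\bigr)^L<e^{-L/10},
\]
a contradiction. We may therefore take $\delta=0$. Since $\Phi'^{-\top}=\Theta(\half)^\top\Phi^{-\top}$, estimate (R2) for the reversal of $J'$ gives
\[
|\Phi^{-\top}u|\ge|\Phi'^{-\top}u|\ge c\bigl(\half+\langle P_0u,u\rangle^{1/2}\bigr)^{-L}.
\]
Apply this inequality to the reversal of $J$, which exchanges $P_0$ and $P_L$.
\end{proof}

\subsection{Exact energy of shocks}

\begin{definition}[Shock]
A \emph{shock} is an eigenvalue $\rho$ of some $J_k$ with $\re\rho<\half$. Shocks are counted over all layers, with algebraic multiplicity. A layer with a shock has $\|A_k\|>\half$.
\end{definition}

In a critical chain, if $x$ is a unit eigenvector for an eigenvalue $\rho$ of $J_k$, then
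\begin{equation}\label{eq:range}
\re\rho=\langle S_kx,x\rangle,\qquad|\im\rho|\le\omega,\qquad|\rho-\half|\ge\beta_d .
\end{equation}

\begin{proposition}[Shock factorization]\label{prop:shock}
Let $J$ be bounded with $\beta_d\ge\frac14$. Let $\rho_1,\dots,\rho_r$ be its shocks, and let $J'$ be a $0$-companion.
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{Regularity.} If $r=0$, then $J$ is regular.
\item \textbf{Rank and energy.} $\rank(\Theta(\half)-\Id)\le r$ and $\En(J)-\En(J')=\sum_j(1-2\re\rho_j)$.
\item \textbf{Effect on the product.} For each $j$, $\ \sigma_d(\Phi)\le C|\rho_j|\,e^{-L\re\rho_j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(S1) The eigenvalues of $T_k$ have modulus at least $\frac14-\omega>\omega$. For $0\le t\le1$, those of $T_k+t\Omega$ lie within $\omega$ of the spectrum of $T_k$, so they avoid the imaginary axis. Hence the number of shocks in layer $k$ equals the number of negative eigenvalues of $T_k$.

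(S2) The zeros of $\det\Theta$ in $\re z\ge0$ are the points $z_j=\half-\rho_j$. Choose a unit vector $u$ with $\Theta(z_1)u=0$, and put
\[
\Gamma_1(z)=\Id-uu^*+\frac{z-z_1}{z+\bar z_1}\,uu^* .
\]
Then $\Theta\Gamma_1^{-1}$ is again analytic on $\re z\ge0$, unitary on the axis, and equal to $\Id$ at infinity. Its determinant has zeros $z_2,\dots,z_r$. After $r$ such steps, the remainder and its inverse are both contractions by the maximum principle. The remainder is thus analytic and unitary throughout the half-plane, so it is constant and equals $\Id$. Therefore $\Theta=\Gamma_r\cdots\Gamma_1$, which gives the rank bound. It also gives
\[
\prod_k\frac{\det(B_k+z)}{\det(B_k'+z)}=\prod_j\frac{z-z_j}{z+\bar z_j}.
\]
Comparing coefficients of $1/z$ at infinity, we get $\sum_k(\tr B_k'-\tr B_k)=2\sum_j\re z_j$. Finally, $\|A_k\|_F^2=\tr P_k-\tr B_k+d/4$ and $\tr P_k=\tr P_0=\tr P_k'$. This proves the energy identity.

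(S3) By \eqref{eq:lax}, $N_0(z_j)$ preserves the nonzero space $\ker F(z_j)$ and is nilpotent on it. So some nonzero $x$ satisfies $F(z_j)x=N_0(z_j)x=0$. Let $u$ be the normalization of $F'(z_j)x$. Then $\Theta(z_j)u=0$, and $N_L'(z_j)u=0$ because $N_0'=N_0$. The latter equation gives $\langle P_L'u,u\rangle\le(|z_j|+\omega)^2$. By \eqref{eq:range},
\[
s'(u)\le\half+|z_j|+\omega\le1-\re\rho_j+2\omega .
\]
Hence (R2) gives $|\Phi'^{-1}u|\ge c\,e^{L\re\rho_j}$. On the other hand, dividing $\Theta$ by the factor built from $z_j$ and $u$ leaves a contraction, so
\[
|\Phi\,\Phi'^{-1}u|=|\Theta(\half)u|\le\frac{|\half-z_j|}{|\half+\bar z_j|}\le2|\rho_j| .
\]
The quotient of these two bounds dominates $\sigma_d(\Phi)$.
\end{proof}

\subsection{The cost of a low-rank contraction}

\begin{lemma}[Repair cost]\label{lem:repair}
Let $\Psi\in\GL(d)$ with $\|\Psi\|\le7^L$. Let $G$ be real with $\|G\|\le1$, $\det G>0$, and $\rank(G-\Id)\le r$. If $\|(G\Psi)^{-1}\|\le e^a$ with $0\le a\le\sqrt L$, then
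\[
\Val(G\Psi)\le\Val(\Psi)+r\,\frac{(a+C)^2}{L}.
\]
\end{lemma}

\begin{proof}
A contraction and its transpose have the same fixed vectors. So $G$ is the orthogonal direct sum of an identity and a block of size at most $r$. Its polar decomposition can be written
\[
G=e^Y\prod_je^{-t_ju_ju_j^\top}.
\]
Here there are at most $r$ orthonormal real vectors $u_j$, the $t_j$ are nonnegative, and $Y$ is skew with $\rank Y\le r$ and $\|Y\|\le\pi$.

Join $\Psi$ to $G\Psi$ by performing the contractions one after another, and then the rotation. Every point $\Xi$ on this path is a contraction times $\Psi$, and $G\Psi$ is a contraction times $\Xi$. Thus $\|\Xi\|\le7^L$ and $\|\Xi^{-1}\|\le e^a$. By Lemma~\ref{lem:apriori}, every minimal chain for $\Xi$ is bounded, and (D2) applies to it whether or not it has shocks.

Consider a segment $\Xi_t=e^{tX}\Xi_0$. Take a minimal chain for $\Xi_t$ and multiply its last layer on the left by $e^{hX}$. Since $A_{L-1}J_{L-1}^\top=P_L+\Omega-\frac14$,
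\[
\Val(\Xi_{t+h})\le\Val(\Xi_t)+2h\langle P_L+\Omega-\tfrac14,X\rangle+O(h^2).
\]
This holds for both signs of $h$, uniformly along the segment. Hence $t\mapsto\Val(\Xi_t)$ is Lipschitz, with derivative at most $2\langle P_L+\Omega-\frac14,X\rangle$ almost everywhere.

For $X=-uu^\top$, this bound equals $2s(1-s)$ with $s=s(u)$. By (D2),
\[
2s(1-s)\le2(1-s)\le-2\log s\le\frac{2y(t)}{L},\qquad y(t):=\log|\Xi_t^{-1}u|+C .
\]
Now $\Xi_t^{-1}u=e^t\,\Xi_0^{-1}u$, so $y$ increases at unit speed, and $y\le a+C$. The segment therefore raises $\Val$ by at most $\int_0^{a+C}2y\,dy/L=(a+C)^2/L$.

For $X=Y$, the derivative is at most $2\langle\Omega,Y\rangle\le2\pi r\omega\le Cr/L$, on an interval of length one. Summing over the segments proves the lemma.
\end{proof}

\section{Main result: spectral equipartition of weight-decayed residual chains}

\subsection{The equipartition law}

\begin{theorem}[Spectral equipartition]\label{thm:main}
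There are absolute constants $L_0,C_0,C$ with the following property. Let $d\ge3$ and $L\ge L_0$, and let $J\in\GL(d)^L$ have product $\Phi$ with $\|\Phi\|\le2^L$. Assume one of the following:
\begin{enumerate}[label=(H\arabic*),nosep]
\item $J$ is minimal, $\det\Phi>0$, and $\|\Phi^{-1}\|\le e^{\sqrt L}/C_0$;
\item $J$ is stable, $\det J_k>0$ for all $k$, and $\|\Phi^{-1}\|\le L/C_0$;
\item $J$ is stable and $\|A_k\|\le\frac14$ for all $k$.
\end{enumerate}
Then $J$ has no shocks, and the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item \textbf{Equipartition.} For all $1\le i\le d$ and $0\le m<n\le L$,
\[
\Bigl|\log\sigma_i(J_{n:m})-\frac{n-m}{L}\log\sigma_i(\Phi)\Bigr|\le C\,\frac{n-m}{L}.
\]
\item \textbf{Near-optimal operator norms.} For all $k$, $\ \|A_k\|\le\tau(\Phi)+C/L$. Thus $\max_k\|A_k\|$ is within $C/L$ of its least value over all factorizations of $\Phi$.
\item \textbf{Alignment and rigidity of the weights.} With $\gamma=C(1+\log M)/L^2$, for all $i$ and $k\le L-2$,
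\[
\|A_{k+1}-A_k\|\le\frac CL\|A_k\|,\qquad
e^{-\gamma}\sigma_i(A_k)\le\sigma_i(A_{k+1})\le e^{\gamma}\sigma_i(A_k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove that $J$ is regular. It then has no shocks by \eqref{eq:range}, and (E2) is (R3). Statement (E1) follows by comparing (R1) for $(m,n)$ with (R1) for $(0,L)$. Each hypothesis implies $M\le2^L$, so $\tau(\Phi)\le2(\log M)/L$, and (E3) follows from (R3) and (R4).

In all three cases $J$ is bounded and $\beta_1\le6$, by Lemma~\ref{lem:apriori}. Under (H3), $B_k=\half+A_k$ has $T_k\succeq\frac14$ and $\beta_d\ge\frac14$, so $J$ is regular. Under (H1) or (H2), (D2) gives $\beta_d\ge\frac14$. By (S1), it remains to exclude shocks.

Assume (H2), and let $\rho$ be a shock with $t=\re\rho$. By (V2) and \eqref{eq:range}, $t\ge-C/L$ and $|\rho|\le|t|+C/L$. Then (S3) gives
\[
\sigma_d(\Phi)\le C\bigl(|t|+1/L\bigr)e^{-Lt}\le C/L .
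\]
This contradicts (H2) when $C_0$ is large.

Assume (H1), and suppose there are $r\ge1$ shocks. Put $a=\sqrt L-\log C_0$, which is nonnegative for $L\ge L_0$. Applying (D2) to a bottom eigenvector of $P_L$ gives
\[
\beta_d+\half\ge e^{-(a+C)/L}\ge1-\frac{a+C}{L}.
\]
By \eqref{eq:range}, each shock satisfies $\half-\re\rho_j\ge\beta_d-\omega$. So (S2) shows that a $0$-companion $J'$ has
\begin{equation}\label{eq:gain}
\En(J)-\En(J')\ge r\Bigl(1-\frac{2(a+C)}{L}\Bigr).
\end{equation}
We have $\|\Phi'\|\le(\beta_1+\half)^L\le7^L$. Also $\det\Phi'>0$, because each $J_k'$ has positive definite symmetric part. Thus $G=\Theta(\half)=\Phi\Phi'^{-1}$ has positive determinant. By (D1) and (S2), Lemma~\ref{lem:repair} applies with $\Psi=\Phi'$, and minimality gives
\[
\En(J)=\Val(\Phi)\le\Val(\Phi')+r\frac{(a+C)^2}{L}\le\En(J')+r\frac{(a+C)^2}{L}.
\]
Combine this with \eqref{eq:gain} and cancel $r$. We obtain $L\le(a+C+1)^2$, where $C$ does not depend on $C_0$. This is false once $\log C_0>C+1$.
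\end{proof}

\subsection{The shock threshold}

The next theorem shows that the bound on $\Phi^{-1}$ in (H1) is sharp for each individual $\Phi$.

\begin{theorem}[Converse: forced spectral shocks]\label{thm:converse}
There is an absolute constant $C_1$ such that, if $\|\Phi\|\le2^L$ and
\[
C_1e^{\sqrt L}\le\|\Phi^{-1}\|\le e^{L/10},
\]
then every minimal chain for $\Phi$ has a shock.
\end{theorem}

\begin{proof}
Let $J$ be minimal and free of shocks. It is regular by Lemma~\ref{lem:apriori}, (D2), and (S1). Put $s=\beta_d+\half\ge\frac34$. We prove that
\begin{equation}\label{eq:slow}
1-s\le L^{-1/2}+C/L .
\end{equation}
Then (R1) gives $\|\Phi^{-1}\|\le Cs^{-L}\le Ce^{\sqrt L}$, a contradiction when $C_1$ is large. We may assume $s\le1-L^{-1/2}$.

Use the frame of Lemma~\ref{lem:frame}. Let $x_0$ be a real unit vector with $Dx_0=sx_0$, and let $x_{k+1}$ be the normalization of $(D+E_k)^{-\top}x_k$. Put
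\[
\varepsilon_k=|(D+E_k)^{-\top}x_k-x_k/s|+1/L .
\]
By \eqref{eq:variance} with $H=D^{-1}$, we have $\sum_k\varepsilon_k^2\le C/L$. The definition of $\varepsilon_k$ gives $|x_{k+1}-x_k|\le C\varepsilon_k$ and $|Dx_k-sx_k|\le C\varepsilon_k$. The unit vectors $y_k=O_kx_k$ therefore satisfy
\begin{equation}\label{eq:y}
|y_{k+1}-y_k|\le C\varepsilon_k,\qquad J_ky_k=sy_{k+1}+\xi_k,\qquad|\xi_k|\le C\varepsilon_k .
\end{equation}
Since $y_{k+1}$ is parallel to $J_k^{-\top}y_k$, the layer $J_k$ maps $y_k^\perp$ onto $y_{k+1}^\perp$.

We now move the contraction along $y_k$ into the last layer. Define
\[
g_k=\Id+(s^{-k}-1)y_ky_k^\top\quad(0\le k<L),\qquad g_L=\Id,\qquad\widehat J=g\cdot J .
\]
Then $\widehat J_k=J_k$ on $y_k^\perp$, so minimality gives
\begin{equation}\label{eq:columns}
\sum_k|J_ky_k-y_k|^2\le\sum_k|\widehat J_ky_k-y_k|^2 .
\end{equation}
For $k\le L-2$, we have $\widehat J_ky_k=y_{k+1}+s^kg_{k+1}\xi_k$ and $\|s^kg_{k+1}\|=1/s$. These layers contribute at most $C/L$ to the right side. The last layer contributes
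\[
1-2s^{L-1}\langle S_{L-1}y_{L-1},y_{L-1}\rangle+s^{2L-2}|J_{L-1}y_{L-1}|^2\le1,
\]
because $S_{L-1}\succeq\half$, $\|J_{L-1}\|\le18$, and $s^{L-1}\le e^{1-\sqrt L}$. By \eqref{eq:y} and the triangle inequality, the square root of the left side of \eqref{eq:columns} is at least $\sqrt L\,(1-s)-C/\sqrt L$. This proves \eqref{eq:slow}.
\end{proof}

\begin{remark}[Critical depth for a power law]
If $\sigma_i(\Phi)=i^{-\alpha}$ and $\det\Phi>0$, the transition occurs at $\sqrt L=\alpha\log d+O(1)$, whatever the singular vectors are.
\end{remark}

\subsection{Sharpness of the local threshold and of the error term}

\begin{proposition}[Two stable examples]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a strict local minimizer of $\En$ on its orbit with all $\det J_k>0$, $\|\Phi\|=1$, $\|\Phi^{-1}\|\le4L$, and $\sigma_d(J_0)=1/(2L)$. Hence the order $L$ in (H2) is optimal.
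\item There are chains satisfying (H3) for which $L\log\sigma_1(J_0)-\log\sigma_1(\Phi)$ has a nonzero limit as $L\to\infty$. Hence $C$ in (E1) cannot be replaced by $o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $g_k=\Id+\varepsilon X_k$ with $X_0=X_L=0$, and put $Y_k=X_{k+1}J_k-J_kX_k$. Then $(g\cdot J)_k=J_k+\varepsilon Y_k-\varepsilon^2Y_kX_k+O(\varepsilon^3)$. The second-order term of the energy is
\[
Q(X)=\sum_k\bigl(\|Y_k\|_F^2-2\langle A_k,Y_kX_k\rangle\bigr).
\]

(a) Let $\rho=1/(2L)$ and $J_k=\diag(s_k,1,\dots,1)$, with $s_0=\rho$ and $s_k=1-\rho$ for $k\ge1$. The chain is critical by \eqref{eq:balance}, and $\sigma_d(\Phi)=\rho(1-\rho)^{L-1}\ge1/(4L)$. We check that $Q$ is positive definite. It splits into three kinds of terms.

The entries $(i,j)$ with $i,j\ge2$ contribute their squared increments. If $\delta_k$ are the increments of $(X_k)_{11}$, summation by parts shows that this entry contributes
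\[
\sum_k\bigl(s_k^2-\rho(1-\rho)\bigr)\delta_k^2\ge-\rho\,\delta_0^2+\tfrac34\sum_{k\ge1}\delta_k^2\ge\tfrac14\sum_{k\ge1}\delta_k^2,
\]
because $\delta_0^2\le L\sum_{k\ge1}\delta_k^2$. For $j\ge2$, put $p_k=(Y_k)_{1j}$, $q_k=(Y_k)_{j1}$, and $v_k=(X_k)_{j1}$. Since $v_0=0$, these entries contribute $|p|^2+|q|^2+2\rho\sum_kp_kv_k$. The recursion $v_k=s_kv_{k+1}-q_k$ gives $|v|\le L|q|$, so the contribution is at least $\half(|p|^2+|q|^2)$. Thus $Q\ge0$, with equality only if $Y=0$, that is, only if $X=0$.

(b) Let $V=\theta e_1e_2^\top$ with $\theta>0$ small and fixed. Extend $J_0=\Id+V/L$ to a regular chain by Lemma~\ref{lem:exist}. By (R4), $\|A_k\|\le C\theta/L\le1/(10L)$. The recursion $X_{k+1}=(J_kX_k+Y_k)J_k^{-1}$ then gives $\|X_k\|_F\le2\sum_j\|Y_j\|_F$. Hence $Q\ge\frac35\sum_k\|Y_k\|_F^2$, and (H3) holds.

Put $Z=V-V^\top=2L\Omega$. By \eqref{eq:delta}, $A_{k+1}-A_k=[Z,A_k]/L+O(L^{-3})$. Convergence of the Euler scheme gives $LA_k=e^{kZ/L}Ve^{-kZ/L}+O(1/L)$, and then $\Phi\to e^Ze^{V-Z}=e^Z(\Id+V^\top)$. So $\log\sigma_1(\Phi)\to\operatorname{arsinh}(\theta/2)$, whereas $L\log\sigma_1(J_0)\to\theta/2$.
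\end{proof}

\section{Consequences for budgets, exponents, and trained networks}\label{sec:consequences}

\subsection{Interface budgets and fitted exponents}

Following \cite{gsa1}, let $W_k=\sqrt d\,J_k/\|J_k\|_F$, and define the interface amplitude and non-backtracking slack by
\[
\Lambda_k=\frac{\|W_{k+1}W_k\|}{\sqrt{\|W_{k+1}\|\,\|W_k\|}},\qquad
\eta_k=\Bigl[\log\frac{\max\{\|W_{k+1}\|,\|W_k\|\}}{\|W_{k+1}W_k\|}\Bigr]_+ .
\]
The effective rank $R_\varepsilon(A)$ is the least $r$ with $\sum_{i>r}\sigma_i(A)^2\le\varepsilon\|A\|_F^2$.

\begin{corollary}[The local budget follows from weight decay]\label{cor:gsa}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item \textbf{Budget and slack.} $\Lambda_k\le(CM)^{2/L}$ and $\eta_k\le C/L$.
\item \textbf{Inherited power law.} Suppose $|\log\sigma_i(\Phi)-b+\alpha\log i|\le\kappa$ for some $b$ and all $i$. Let $w_i$ be the positive multiple of $i^{-\alpha/L}$ with $\sum_iw_i^2=d$. Then $|\log\sigma_i(W_k)-\log w_i|\le(2\kappa+C)/L$.
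\item \textbf{Exponents of the weights.} All $A_k$ have the same rank. Fix a window of at least two indices with $\sigma_i(A_k)>0$, and let $v$ be the standard deviation of $\log i$ on it. The least-squares slopes $-\widehat\alpha_k$ of $\log\sigma_i(A_k)$ against $\log i$ satisfy
\[
|\widehat\alpha_{k+1}-\widehat\alpha_k|\le\frac{C(1+\log M)}{vL^2}.
\]
\item \textbf{Rank windows.} With $h=C(1+\log M)/L$, for all $m,n$ and $\varepsilon>0$,
\[
R_{\varepsilon e^h}(A_m)\le R_\varepsilon(A_n)\le R_{\varepsilon e^{-h}}(A_m).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\nu$ be the root mean square of the numbers $\sigma_i(\Phi)^{1/L}$, and put $x=\log(\sigma_1(\Phi)^{1/L}/\nu)$. Then $0\le x\le2(\log M)/L$. By (E1),
\[
\log\sigma_i(W_k)=\log(\sigma_i(\Phi)^{1/L}/\nu)+O(1/L),\qquad\log\|W_{k+1}W_k\|=2x+O(1/L).
\]
This gives (G1) and (G2). By Cauchy--Schwarz, changing each ordinate by at most $\gamma$ changes a least-squares slope by at most $\gamma/v$, so (E3) gives (G3). It also shows that the tail fractions of $A_m$ and $A_n$ differ by a factor of at most $e^{4\gamma L}$, which gives (G4).
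\end{proof}

\subsection{Linear residual segments under weight decay}

Consider $\mathcal F(J)=\ell(\Phi)+\lambda\En(J)$ with $\lambda>0$. The loss $\ell$ is arbitrary, and may include nonlinear layers before and after the segment. It is constant on gauge orbits. So every local minimizer of $\mathcal F$ in $\GL(d)^L$ is stable, and every global minimizer is minimal. Theorem~\ref{thm:main} applies with constants independent of $\ell$ and $\lambda$.

\begin{corollary}[Gradient flow]\label{cor:flow}
Let $\ell\ge0$ be real analytic on $\R^{d\times d}$. For almost every initial chain, the gradient flow of $\mathcal F$ converges, and its limit is stable whenever it is invertible. If also $\mathcal F\le\lambda/16$ initially, the limit satisfies (E1)--(E3).
\end{corollary}

\begin{proof}
Trajectories are bounded by coercivity, and bounded gradient trajectories of an analytic function converge \cite{loj}. For a $C^1$ self-map of Euclidean space with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite{lee}. Apply this to the time-one map, whose derivative at a critical point is $e^{-\nabla^2\mathcal F}$. For almost every initial point, the limit thus has $\nabla\mathcal F=0$ and $\nabla^2\mathcal F\succeq0$. Under the last hypothesis it has $\En\le\frac1{16}$, so it is invertible and (H3) holds.
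\end{proof}

With the depth scaling $\lambda=\lambda_0L$ and initial weights $\|A_k\|_F\le R/L$, the initial value of $\mathcal F$ is bounded in $L$. The last hypothesis then holds at every sufficiently large depth.

\subsection{Jacobian chains of nonlinear networks}

Let $x^j_{k+1}=x^j_k+f(\theta_k,x_k^j)$ for finitely many inputs $x_0^j$, where $f$ is $C^2$. Let $J^j$ be the Jacobian chain of input $j$, with product $\Phi^j$. Consider the objective
\[
\mathcal G\bigl((x^j_k)_{j,k},(\Phi^j)_j\bigr)+\lambda\sum_{j,k}\|D_xf(\theta_k,x_k^j)\|_F^2 ,
\]
where $\mathcal G$ is arbitrary and the second term is the Jacobian penalty of \cite{finlay,li}. Define the jet maps $\mathcal J_k(\vartheta)=\bigl(f(\vartheta,x_k^j),D_xf(\vartheta,x_k^j)\bigr)_j$.

\begin{corollary}[Nonlinear blocks]\label{cor:nonlinear}
Suppose $\Phi^j$ is invertible. If $\theta$ is a local minimizer and each $\mathcal J_k$ is a submersion at $\theta_k$, then $J^j$ is stable. If $\theta$ is a global minimizer and each $\mathcal J_k$ is onto, then $J^j$ is minimal. So $J^j$ satisfies (E1)--(E3) under the remaining hypotheses of Theorem~\ref{thm:main}.
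\end{corollary}

\begin{proof}
Let $g$ be a gauge, taken near the identity in the first case. Choose new parameters that keep all values $f(\theta_k,x_k^i)$, keep the derivatives for $i\ne j$, and replace $J^j$ by $g\cdot J^j$. In the first case they can be chosen near $\theta$, because a submersion is open. All states and all $\Phi^i$ are unchanged, so $\En(g\cdot J^j)\ge\En(J^j)$.
\end{proof}

Both conditions on $\mathcal J_k$ hold when the states at each depth are distinct and the block ranges over a linear space of maps that allows first-order Hermite interpolation at those states.

\section{Conclusion}

Weight decay turns bounds on the end-to-end map into local control of the full singular spectrum. Below the threshold $\log\|\Phi^{-1}\|=\sqrt L+O(1)$, each layer of a minimal chain carries the $L$-th root of every singular value of $\Phi$, uniformly in the width. Above it, minimal chains have shocks. We have not determined the number or structure of those shocks, and weight decay on factorized or nonlinear blocks remains outside the present method.

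\subsection{Relation to balancedness and near-identity factorizations}

Hardt and Ma \cite{hardt} proved that, for $\det\Phi>0$ and $L\ge3\log M$, some factorization has $\max_k\|A_k\|\le(4\pi+3\log M)/L$. Statement (E2) shows that ordinary Frobenius weight decay selects such a factorization, with the optimal leading term $(\log M)/L$. Theorem~\ref{thm:converse} shows that this selection needs depth about $\log^2\|\Phi^{-1}\|$, although existence needs only logarithmic depth. Bartlett, Helmbold, and Long \cite{bartlett} studied the same penalty in connection with the convergence of gradient descent from the identity.

Boix-Adsera \cite{boix} computed the least norm of a linear residual network with trainable embedding and readout matrices. Li and Papyan \cite{li} found an aligned rank-one optimum in a binary model with a trainable classifier. In those settings the outer matrices can absorb rotations, and the exhibited minimizers are simultaneously diagonal. Here $\Phi$ is prescribed and $\Omega$ need not vanish. Regularity in depth along training was proved in \cite{sander,marion,chizat}, for bounded training time or under smallness assumptions. Those results do not compare layer spectra with the spectrum of $\Phi$.

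The continuous-depth analogue of a critical chain is a geodesic of a one-sided invariant Frobenius metric on $\GL(d)$. These geodesics are known explicitly, and their velocities have constant singular values \cite{andruchow,martin}. The limit in Proposition~\ref{prop:sharp}(b) is one of them. At finite depth, \eqref{eq:balance} is the exact conservation law. It takes the place of strict balancedness, of which \cite{gsa1} proposed a conditional relaxation.

\end{document}
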